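\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}

\begin{document}
\title{Exact convolution formulas and optimal error exponents\\ for pairs of distributions with light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Let $\alpha>0$, and let $F$ have a density $f$ on $[0,\infty)$ such that $e^{\alpha t}f(t)$ is bounded and second-order regularly varying with parameters $\beta\in(-2,-1)$ and $\rho\le0$. We ask how small the relative error of the first-order approximation to $\overline{F*G}(t)$ can be made by the choice of $G$. Here $G$ is any distribution on $[0,\infty)$ with $1<\int e^{\alpha u}dG(u)<\infty$. If $2\beta+\rho+3<0$, then for every such $F$ some $G$ makes the error zero for all large $t$. If $2\beta+\rho+3\ge0$, the order $t^{\beta+\rho+1+\delta}$ can be reached for every $\delta>0$, but we construct an $F$ for which no $G$ reaches the order $t^{\beta+\rho+1-\delta}$.
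\end{quote}

\section{Introduction}\label{sec1}

Throughout, $F$ and $G$ are distributions on $[0,\infty)$ with tails $\overline F$ and $\overline G$, and $\alpha>0$ is fixed. We write
\[
b(t)=e^{\alpha t}\overline F(t),\qquad c(t)=e^{\alpha t}\overline G(t),\qquad m_F=\int e^{\alpha u}dF(u),\qquad m_G=\int e^{\alpha u}dG(u).
\]
Suppose that $b$ and $c$ are regularly varying with indices $\beta,\gamma<-1$. Then $F$ and $G$ are convolution equivalent, and by Cline (1986) the relative error
\begin{equation}\label{err}
\E_{F,G}(t)=\frac{\overline{F*G}(t)}{m_G\overline F(t)+m_F\overline G(t)}-1
\end{equation}
tends to zero as $t\to\infty$.

Relations of this kind have been studied from several directions. Embrechts and Goldie (1982) developed the theory of convolution equivalent distributions. Foss and Korshunov (2007) found lower limits for ratios of convolution tails, and Omey et al.\ (2018) treated convolutions of exponentially damped regularly varying functions. For heavy tails with infinite mean, second-order terms were obtained by Omey and Willekens (1986) and Geluk (1996). For light tails they were obtained by Peng and Liao (2015), who assumed that $b$ and $c$ are second-order regularly varying, with auxiliary functions $A_b$ and $A_c$, say. When $-2<\beta,\gamma<-1$, the two constants in their Theorem 2 add up to a beta function, and the theorem reads
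\begin{multline}\label{PL}
e^{\alpha t}\left(\overline{F*G}(t)-m_G\overline F(t)-m_F\overline G(t)\right)\\
=\left(\frac{\alpha\Gamma(\beta+1)\Gamma(\gamma+1)}{\Gamma(\beta+\gamma+2)}+o(1)\right)tb(t)c(t)+o\big(|A_b(t)|b(t)+|A_c(t)|c(t)\big).
\end{multline}

The coefficient in \eqref{PL} vanishes on the line $\beta+\gamma=-3$, where only remainders are left. This suggests asking, for a given $F$, how far the error can be reduced by a good choice of $G$. We consider $F$ with a density $f$ such that $e^{\alpha t}f(t)$ is bounded and second-order regularly varying with parameters $\beta\in(-2,-1)$ and $\rho\le0$. The answer depends on the sign of $2\beta+\rho+3$. If it is negative, all the remainders can be made to cancel, and some $G$ gives $\E_{F,G}(t)=0$ for every large $t$. Otherwise, the best exponent that can be guaranteed for $\E_{F,G}$ is $\beta+\rho+1$. The lower bound imposes no regularity on $G$.

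Special pairs with zero error can be read off from known results. The construction amounts to factorizing a Laplace exponent, as in the theory of conjugate Bernstein functions (Schilling et al., 2012). The solution of $g-g*g=v$ given by Carlen et al.\ (2021) yields pairs with $F=G$ when $v$ has compact support. Closest to our construction is the theorem of Brown (1980) that the age of a renewal process increases stochastically when the lifetimes have a decreasing failure rate; see Remark \ref{rem2}. These results rest on an explicit formula or a global shape condition. Our hypotheses are asymptotic, apart from boundedness, and the main point is to determine how much oscillation of $f$ can be compensated.

Section \ref{sec2} collects the tools from regular variation and fixes notation. Section \ref{sec3} states the results and gives an example, and Section \ref{sec4} contains the proofs.

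\section{Preliminaries}\label{sec2}

\begin{definition}
A measurable, eventually positive function $g$ belongs to $RV_\kappa$ if $g(tx)/g(t)\to x^\kappa$ as $t\to\infty$ for all $x>0$. It belongs to $2RV_{\kappa,\rho}$, $\rho\le0$, if there is a function $A(t)\to0$, eventually of constant sign, such that
\[
\frac{g(tx)/g(t)-x^\kappa}{A(t)}\to x^\kappa\int_1^xv^{\rho-1}dv,\qquad x>0 .
\]
\end{definition}

A hat denotes the Laplace transform. The facts in the next lemma will often be used without comment.

\begin{lemma}\label{lem1}
\emph{(Bingham et al., 1987, Sections 1.5 and 1.7, Corollary 8.1.7)} Let $g\in RV_\kappa$ be locally bounded on $[0,\infty)$.
\begin{itemize}
\item[(i)] The convergence $g(tx)/g(t)\to x^\kappa$ is locally uniform in $x>0$. For each $\delta>0$, Potter's bound $g(tx)/g(t)\le2\max(x^{\kappa+\delta},x^{\kappa-\delta})$ holds when $t$ and $tx$ are large. If $\kappa\neq0$, then $g$ is asymptotic to a monotone function.
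\item[(ii)] If $\kappa>-1$, then $\int_0^tg\sim tg(t)/(\kappa+1)$ and $\hat g(1/t)\sim\Gamma(\kappa+1)tg(t)$. If $\kappa<-1$, then $\int_t^\infty g\sim tg(t)/|\kappa+1|$.
\item[(iii)] Let $Q$ be a probability measure on $[0,\infty)$ and $0<a<1$. If one of the functions $\Gamma(1-a)Q((t,\infty))$ and $1-\hat Q(1/t)$ belongs to $RV_{-a}$, then their ratio tends to $1$.
\end{itemize}
\end{lemma}

By (i) and (ii), locally bounded functions $g_i\in RV_{\kappa_i}$ with $\kappa_1,\kappa_2>-1$ satisfy
\begin{equation}\label{beta}
\int_0^tg_1(t-v)g_2(v)dv\sim B(\kappa_1+1,\kappa_2+1)\,tg_1(t)g_2(t).
\end{equation}

\begin{lemma}\label{lem2}
\emph{(Hua and Joe, 2011)} If $g\in2RV_{\kappa,\rho}$ with $\rho<0$, then $|A|\in RV_\rho$ and $g(t)=Dt^\kappa(1+O(A(t)))$ for some $D>0$.
\end{lemma}

\begin{definition}
Let $\G$ be the set of distributions $G$ on $[0,\infty)$ with $1<m_G<\infty$. Let $F\in\G$ have unbounded support. We call $G\in\G$ an exact partner of $F$ if
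\[
\overline{F*G}(t)=m_G\overline F(t)+m_F\overline G(t)\qquad\text{for all large }t.
\]
\end{definition}

The condition $m_G>1$ excludes only the unit mass $\delta_0$, for which the identity is trivial.

We work with the probability measures
\[
P(du)=e^{\alpha u}F(du)/m_F,\qquad Q(du)=e^{\alpha u}G(du)/m_G .
\]
Every probability measure $Q\ne\delta_0$ on $[0,\infty)$ comes from exactly one $G\in\G$. For a finite signed measure $\sigma$ on $[0,\infty)$, put
\[
K\sigma(t)=\int_{(t,\infty)}e^{-\alpha(u-t)}\sigma(du),\qquad t\ge0.
\]
Then $b=m_FKP$ and $c=m_GKQ$. If $\sigma$ has a regularly varying density $g$, then $K\sigma\sim g/\alpha$. Since $e^{\alpha t}\overline{F*G}(t)=m_Fm_GK(P*Q)(t)$, we have
\begin{equation}\label{zeta}
\E_{F,G}=\frac{r}{KP+KQ},\qquad\text{where}\quad r=K\zeta,\quad \zeta=(P-\delta_0)*(Q-\delta_0).
\end{equation}
Fubini's theorem gives, for nondecreasing $g\ge0$,
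\begin{equation}\label{fub}
\sigma((t,\infty))=K\sigma(t)+\alpha\int_t^\infty K\sigma(v)dv,\qquad
\alpha\int_0^\infty g(t)KQ(t)dt\le\int g\,dQ .
\end{equation}
In particular, $G$ is an exact partner of $F$ if and only if $\zeta$ has compact support. Fubini's theorem also gives $\hat\sigma(s)=\hat\sigma(\alpha)+(\alpha-s)\widehat{K\sigma}(s)$. With $\psi=1-\hat P$ and $\varphi=1-\hat Q$, it follows that
\begin{equation}\label{lap}
\psi(s)\varphi(s)=(\alpha-s)\hat r(s)-\alpha\hat r(0),\qquad \operatorname{Re}s\ge0 .
\end{equation}

\section{Main results}\label{sec3}

When $F$ has a density $f$, we write $f_\alpha(t)=e^{\alpha t}f(t)$. Let $\mathcal F_{\beta,\rho}$ be the class of such $F$ for which $f_\alpha$ is bounded and belongs to $2RV_{\beta,\rho}$. The letters $C$ and $D$ denote positive constants that may change from place to place.

\begin{theorem}\label{th1}
Let $-2<\beta<-1$ and $\rho\le0$.
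\begin{itemize}
\item[(i)] If $2\beta+\rho+3<0$, then every $F\in\mathcal F_{\beta,\rho}$ has an exact partner $G$ with
\begin{equation}\label{dual}
b(t)c(t)\sim Dt^{-3}.
\end{equation}
\item[(ii)] If $2\beta+\rho+3\ge0$, then there is $F\in\mathcal F_{\beta,\rho}$, with $b\in2RV_{\beta,\rho}$, such that
\[
\limsup_{t\to\infty}\frac{|\E_{F,G}(t)|}{t^{\beta+\rho+1-\delta}}=\infty\qquad\text{for all }G\in\G\text{ and all }\delta>0.
\]
\item[(iii)] If $2\beta+\rho+3\ge0$, then for every $F\in\mathcal F_{\beta,\rho}$ and $\delta>0$ there is $G\in\G$, with $c\in RV_\gamma$ for some $\gamma<-1$, such that $\E_{F,G}(t)=O(t^{\beta+\rho+1+\delta})$.
\end{itemize}
\end{theorem}

In (ii) the exponent $\beta+\rho+1$ exceeds $-1$. Thus, at the line $2\beta+\rho+3=0$, the error that can be guaranteed jumps from zero to an order larger than $1/t$.

Parts (i) and (ii) come from two more precise results. The first shows that no second-order condition is needed when $\beta<-3/2$.

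\begin{theorem}\label{th2}
Let $F$ have a density with $f_\alpha$ bounded. Then $F$ has an absolutely continuous exact partner in each of the following cases:
\begin{itemize}
\item[(a)] $-2<\beta<-3/2$ and $f_\alpha\in RV_\beta$;
\item[(b)] $\beta=-3/2$ and $f_\alpha(t)=Dt^{\beta}+O(t^{\beta-\delta})$ for some $\delta>0$;
\item[(c)] $-3/2<\beta<-1$ and $f_\alpha(t)=Dt^\beta+O(t^{-3-\beta})$.
\end{itemize}
The partner can be chosen to satisfy \eqref{dual} in cases (a) and (b), and in case (c) if $O$ is replaced by $o$.
\end{theorem}

\begin{theorem}\label{th3}
Let $0<a\le a_1<1$. Let $h_0\in RV_{-a}$ and $h_1\in RV_{-a_1}$ be eventually nonincreasing, with $h_1=o(h_0)$ and $th_0(t)h_1(t)\to\infty$. Suppose that $F$ has a density and that
\begin{equation}\label{osc}
tf_\alpha(t)=D\left(h_0(t)+h_1(t)\big(\cos t+\cos(\sqrt2\,t)\big)\right)
\end{equation}
for large $t$. Then $\limsup_{t\to\infty}t^\eta|\E_{F,G}(t)|=\infty$ for all $G\in\G$ and all $\eta>a_1$.
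\end{theorem}

\begin{remark}
The remainder in Theorem \ref{th2}(c) cannot be enlarged by any slowly varying factor $\ell(t)\to\infty$. To see this, take $h_0(t)=t^{\beta+1}$ and a nonincreasing $h_1(t)\sim t^{-2-\beta}\ell(t)$ in Theorem \ref{th3}.
\end{remark}

\begin{example}
For $-2<\beta<-1$ and $\tau>0$, consider the probability density
\[
f(t)=De^{-\alpha t}(1+t)^\beta\left(3+\frac{\cos t+\cos(\sqrt2\,t)}{(1+t)^\tau}\right).
\]
By Theorems \ref{th2} and \ref{th3}, $F$ has an exact partner if and only if $\tau\ge2\beta+3$. For $\beta=-5/4$ and $\tau=0.5$, the error can therefore be removed completely. For $\beta=-5/4$ and $\tau=0.49$, no $G\in\G$ achieves even $\E_{F,G}(t)=O(t^{-3/4})$.
\end{example}

The last result shows that the index in \eqref{dual} is forced, that exact partners do not exist for $\beta<-2$, and that Theorem \ref{th1}(i) fails if its hypothesis is placed on $b$ alone.

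\begin{proposition}\label{prop1}
Let $b\in RV_\beta$ with $\beta<-1$.
\begin{itemize}
\item[(i)] If $\beta>-2$, every exact partner of $F$ satisfies $\int_{(t,\infty)}e^{\alpha u}dG(u)\sim D/(t^2b(t))$.
\item[(ii)] If $\int ue^{\alpha u}dF(u)<\infty$, in particular if $\beta<-2$, then $\limsup_{t\to\infty}t|\E_{F,G}(t)|>0$ for all $G\in\G$.
\item[(iii)] If $F$ has a density, there is a distribution $F_1$ with $e^{\alpha t}\overline{F_1}(t)=Db(t)+O(e^{-\sqrt t})$ that has no exact partner.
\end{itemize}
\end{proposition}

If $b\in2RV_{\beta,\rho}$ with $\beta<-2$ and $\rho<-1$, the order $1/t$ in (ii) is attained by $G=F$, according to Theorem 2 of Peng and Liao (2015). We do not study the existence of partners for $\beta=-1$, or for $\beta=-2$ with $\int ue^{\alpha u}dF(u)=\infty$.

\section{Proofs}\label{sec4}

We begin with three lemmas. In all of them, $P$ has a bounded density $p=f_\alpha/m_F\in RV_{-1-a}$, where $a=-1-\beta\in(0,1)$. Put
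\[
T(t)=\int_t^\infty p(v)dv,\qquad h(t)=tp(t)\sim aT(t),\qquad W(t)=\frac1{\Gamma(1-a)T(t)}\in RV_a .
\]
Let $U=\sum_{n\ge0}P^{*n}$ be the renewal measure. Its $k$th convolution power is
\[
U_k(dt)=\delta_0(dt)+u_k(t)dt,\qquad u_k=\sum_{n\ge1}\binom{n+k-1}{n}p^{*n},
\]
and we write $u=u_1$. The series converges locally uniformly, since $e^{-t}p^{*n}(t)\le\hat P(1)^{n-1}\sup p$. Summing the identities $tp^{*n}(t)=n(h*P^{*(n-1)})(t)$ gives the standard relation
\begin{equation}\label{rec}
tu_k(t)=k\,(h*U_{k+1})(t).
\end{equation}
For a locally bounded measurable function $g$ on $[0,\infty)$, put
\[
\|g\|_t=\sup_{t/4\le v\le t}|g(v)|+\frac1t\int_0^t|g(v)|dv .
\]

For $k=1$, part (i) of the next lemma is a density form of the strong renewal theorem; compare Doney (1997). Derivatives of renewal densities with infinite mean were studied by Topchii (2010, 2012). We need bounds on increments when $p$ may be discontinuous, so we give a full proof.

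\begin{lemma}\label{lem3}
Let $k\ge1$ and $0<\theta\le1$. The following hold, with the inequalities valid for large $t$ and all $0\le x\le t/2$.
\begin{itemize}
\item[(i)] $u_k(t)\sim W(t)^k/(\Gamma(ka)t)$.
\item[(ii)] If $\theta<(k+1)a$, then $|u_k(t)-u_k(t-x)|\le C\left(\frac{1+x}t\right)^\theta W(t)^k/t$.
\item[(iii)] If $\theta<ka$, then, with $C$ independent of $g$,
\begin{equation}\label{hold}
|(g*U_k)(t)-(g*U_k)(t-x)|\le C\|g\|_t\left(\frac{1+x}t\right)^\theta W(t)^k .
\end{equation}
If $a<1/2$ and $T(t)\sim Dt^{-a}$, then \eqref{hold} also holds for $k=2$ and $\theta=2a$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} We prove (i) and (ii) for large $k$ and then lower $k$ one unit at a time.

\emph{Step 1: (i) and (ii) hold if $ka>2$.} By Lemma \ref{lem1} and Scheff\'e's lemma,
\[
\min(y,1)\,tp(ty)/T(t)\to a\min(y,1)\,y^{-1-a}\quad\text{in }L^1(0,\infty).
\]
Hence
\[
W(t)\psi(z/t)\to\frac a{\Gamma(1-a)}\int_0^\infty(1-e^{-zy})y^{-1-a}dy=z^a,
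\]
uniformly on bounded subsets of $\operatorname{Re}z\ge0$. Taking $|z|=1$, we find a small $s_0>0$ such that
\begin{equation}\label{psilow}
|\psi(s)|\ge\frac1{2W(1/|s|)}\qquad\text{for }0<|s|\le2s_0,\ \operatorname{Re}s\ge0.
\end{equation}

The function $u_k-kp$ is continuous and has Laplace transform $\psi^{-k}-1-k\hat P$. In the region $0\le\operatorname{Re}s\le1$, $|\operatorname{Im}s|\ge s_0$, we have $\sup|\hat P|<1$, so this transform is $O(|\hat P|^2)$. By Plancherel's theorem, its absolute integrals along vertical lines in that region are uniformly bounded. Inversion along $\operatorname{Re}s=1/t$ therefore gives, uniformly in $0\le x\le t/2$,
\[
u_k(t-x)=\frac1{2\pi t}\int_{|v|\le s_0t}e^{z(1-x/t)}\psi(z/t)^{-k}dv+O(1),\qquad z=1+iv.
\]
By \eqref{psilow} and Potter's bound, $|W(t)\psi(z/t)|^{-k}\le C|z|^{-2-\delta}$ in this range, for some $\delta>0$. Also $W(t)^k/t^2\to\infty$. Dominated convergence and the formula $(2\pi)^{-1}\int e^zz^{-ka}dv=1/\Gamma(ka)$ give (i). The inequality $|e^z-e^{z(1-x/t)}|\le e|z|x/t$ gives (ii) for $\theta=1$, and hence for all $\theta\le1$.

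\emph{Step 2: (i) and (ii) imply (iii) for the same $k$.} By local boundedness, (ii) extends to all $t\ge1$. Put $y=1+x$, and let $\Sigma$ be the total variation measure of $(\delta_0-\delta_x)*U_k$. The left side of \eqref{hold} is at most $\int_{[0,t]}|g(t-v)|\Sigma(dv)$. By (i), $U_k([0,2y])\le CW(y)^k$. Since $\theta<ka$, we get
\begin{equation}\label{tv}
\Sigma([0,t])\le2U_k([0,2y])+Cy^\theta\int_{2y}^{\max(t,2y)}\frac{W(v)^k}{v^{1+\theta}}dv\le C(y/t)^\theta W(t)^k .
\end{equation}
At points $v\in(3t/4,t]$, the density of $\Sigma$ is at most $C(y/t)^\theta W(t)^k/t$. This follows from (ii) if $x\le v/2$. If $x>v/2$ it follows from (i), because then $y/t\ge3/8$ and $v-x\ge t/4$. Splitting the integral at $3t/4$ proves \eqref{hold}.

For the last assertion of (iii), apply (ii) with $k=2$ and an exponent $\theta_1\in(2a,\min(1,3a))$. The first inequality in \eqref{tv}, with $\theta_1$ in place of $\theta$, gives $\Sigma([0,t])\le Cy^{2a}\le C(y/t)^{2a}W(t)^2$. The rest of the argument is unchanged.

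\emph{Step 3: (i) and (iii) for $k+1$ imply (i) and (ii) for $k$.} By \eqref{rec} and \eqref{beta},
\[
tu_k(t)\sim kB\big(1-a,(k+1)a\big)\,th(t)u_{k+1}(t)\sim\frac{ka\,W(t)^k}{\Gamma(1+ka)},
\]
which is (i). Again by \eqref{rec},
\[
t|u_k(t)-u_k(t-x)|\le xu_k(t-x)+k\,|(h*U_{k+1})(t)-(h*U_{k+1})(t-x)| .
\]
As $\|h\|_t\le C/W(t)$, part (ii) follows from \eqref{hold}. \qed

\medskip
We now define the measures from which the partners are built. Let $\xi$ have law $P$. For $L>0$, let $P_L$ be the law of $\xi_L=\min(\xi,L)$, and define the locally finite signed measure
\[
Q_L=\delta_0+(P_L-\delta_0)*U=(P_L-P)*U .
\]
It vanishes on $[0,L)$ and has an atom $T(L)$ at $L$. For $t>L$ it has the density
\begin{equation}\label{qL}
q_L(t)=T(L)u(t-L)-\int_{[0,t-L)}p(t-v)U(dv)=\mathbb E\,u(t-\xi_L)-u(t).
\end{equation}
The second equality uses $u=p*U$.

\begin{lemma}\label{lem4}
Let $w$ be a probability density on $(0,\infty)$, and suppose that
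\begin{equation}\label{mix}
q(t):=T(t)w(t)+\int_0^tq_L(t)w(L)dL\ge0\qquad\text{for all }t>0 .
\end{equation}
Then $Q(dt)=q(t)dt$ is a probability measure, and the measure in \eqref{zeta} is
\[
\zeta=\delta_0-\int P_L\,w(L)dL .
\]
\end{lemma}

\noindent{\bf Proof.} We have $Q=\int Q_Lw(L)dL$, and $\int e^{-st}|Q_L|(dt)\le2/\psi(s)$ for $s>0$. Hence
\[
1-\hat Q(s)=\int\frac{1-\hat P_L(s)}{\psi(s)}\,w(L)dL .
\]
The fraction lies in $[0,1]$ and is at most $sL/\psi(s)$, which tends to $0$ as $s\downarrow0$. So $Q$ has mass one. Multiplying by $\psi(s)$ identifies $\zeta$. \qed

\begin{remark}\label{rem2}
The quantity $1-Q_L([0,t])$ is the probability that the age at time $t$ of the renewal process with lifetime law $P$ is less than $L$. If $P$ has a decreasing failure rate, the theorem of Brown (1980) therefore gives $Q_L\ge0$. The next lemma takes the place of that theorem when only asymptotic information is available.
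\end{remark}

Put $R(t)=tp(t)-aT(t)$. We always have $R=o(T)$. If $p(t)=Dt^{-1-a}(1+O(t^{-\tau}))$ with $\tau>0$, then integration gives $R(t)=O(t^{-\tau}T(t))$, and the same holds with $o$ in place of $O$. Call a pair $(\theta,\tau)$ \emph{admissible} if
\begin{itemize}
\item $\theta>a$, $\tau\ge0$ and $\theta+\tau\le1$;
\item \eqref{hold} holds for $k=2$ with this $\theta$;
\item either $R(t)=o(t^{-\tau}T(t))$, or $\tau>0$ and $R(t)=O(t^{-\tau}T(t))$.
\end{itemize}
By Lemma \ref{lem3}(i), we can fix $t_0\ge1$ such that $u$ is bounded away from zero on compact subsets of $[t_0,\infty)$.

\begin{lemma}\label{lem5}
Let $(\theta,\tau)$ be admissible and put $\lambda=\theta+\tau$. There is $c_0>0$ such that, for each $\varepsilon>0$ and all sufficiently large $L$,
\begin{align}
q_L(t)&\ge u(t)T(L)\left(c_0L/t-\varepsilon(L/t)^{\lambda}\right),&& t\ge L+t_0,\label{low}\\
|q_L(t)|&\le Cu(t)T(L)(L/t)^\lambda,&& t\ge2L.\label{up}
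\end{align}
If $\lambda=1$ and $R(t)=o(t^{-\tau}T(t))$, then, locally uniformly in $L>0$,
\begin{equation}\label{asy}
q_L(t)\sim(1-a)\,\mathbb E\xi_L\;u(t)/t,\qquad t\to\infty .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Since $T*U=1$ on $[0,\infty)$, relation \eqref{rec} gives
\[
tu(t)=aU([0,t])+(R*U_2)(t).
\]
Subtract this identity from the one at $t-x$, where $0<x\le t/2$:
\[
t\big(u(t-x)-u(t)\big)=xu(t-x)-a\int_{t-x}^tu(v)dv+(R*U_2)(t-x)-(R*U_2)(t).
\]
Write the sum of the first two terms on the right as $xu(t)M(t,x)$, and put $\Omega(t)=\|R\|_t/T(t)$. By \eqref{hold} and Lemma \ref{lem3}(i),
\begin{equation}\label{inc}
\left|\frac{u(t-x)-u(t)}{u(t)}-M(t,x)\frac xt\right|\le C\,\Omega(t)\left(\frac{1+x}t\right)^\theta .
\end{equation}
Since $u\in RV_{a-1}$ and $a-1<0$, uniform convergence gives $(1-a)/2\le M(t,x)\le3$ for large $t$. It also gives $M(t,x)\to1-a$ uniformly for bounded $x$. Moreover,
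\[
\inf_{t_0\le v\le t/2}u(v)\sim2^{1-a}u(t),
\]
which covers the range $t/2<x\le t-t_0$. Hence there is $c_0>0$ such that, for large $t$,
\begin{equation}\label{inc2}
\frac{u(t-x)-u(t)}{u(t)}\ge c_0\frac xt-C\,\Omega(t)\left(\frac{1+x}t\right)^\theta,\qquad0\le x\le t-t_0 .
\end{equation}

We have $LT(L)\le\mathbb E\xi_L\le CLT(L)$. As $\theta>a$, we also have $\mathbb E(1+\xi_L)^\theta\le CL^\theta T(L)$ for $L\ge1$. Since $a+\tau<1$, Lemma \ref{lem1}(ii) shows that $\Omega(t)$ is $o(t^{-\tau})$ or $O(t^{-\tau})$, according to the assumption on $R$. In both cases
\[
\sup_{t\ge L}\Omega(t)(t/L)^\tau\to0,\qquad L\to\infty .
\]
Now put $x=\xi_L$, take expectations and use \eqref{qL}. Then \eqref{inc2} gives \eqref{low}, and \eqref{inc} gives \eqref{up}. Under the last assumption of the lemma, $\Omega(t)t^{-\theta}=o(1/t)$, so \eqref{inc} also gives \eqref{asy}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.} By Lemma \ref{lem3}(iii), each case has an admissible pair with $\theta+\tau=1$.
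\begin{itemize}
\item In (a), $a>1/2$, and we take $\theta=1$, $\tau=0$.
\item In (b), $a=1/2$, and we take $0<\tau<\min(\delta,1/2)$, $\theta=1-\tau$.
\item In (c), $a<1/2$, and we take $\theta=2a$, $\tau=1-2a=2\beta+3$.
\end{itemize}
The relation $R(t)=o(t^{-\tau}T(t))$ holds in (a), in (b), and in the $o$-version of (c).

Let $w$ be the uniform density on $[L_0,L_0+2t_0]$. We verify \eqref{mix} for large $L_0$. For $t<L_0$ we have $q(t)=0$. For $t\ge L_0+3t_0$ we have $q(t)>0$, by \eqref{low} with $\varepsilon=c_0/2$. For $t=L_0+y$ with $0\le y\le3t_0$, the first expression in \eqref{qL} gives
\[
2t_0\,q(t)\ge T(t)\,U([y-2t_0,y])-Cp(t),
\]
with $C$ independent of $L_0$. The interval $[y-2t_0,y]$ contains either $0$ or $[t_0,2t_0]$, so its $U$-measure is bounded away from zero. As $p=o(T)$, we get $q(t)>0$ for large $L_0$.

By Lemma \ref{lem4}, $q$ is a probability density and $\zeta$ is supported by $[0,L_0+2t_0]$. The corresponding $G$ is therefore an exact partner of $F$. When \eqref{asy} applies, $q(t)$ is asymptotic to a positive multiple of $u(t)/t$, and hence of $1/(t^3p(t))$. Since $b\sim m_Fp/\alpha$ and $c\sim m_Gq/\alpha$, this proves \eqref{dual}. \qed

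\medskip
\noindent{\bf Proof of Theorem \ref{th3}.} We first show that $Q$ must have a heavy tail in order to compensate the oscillation of $p$. We then show that such a tail itself produces too large an error.

After multiplying $h_0$ and $h_1$ by a constant, we may assume that $tp(t)$ equals the bracket in \eqref{osc}. Suppose that $\E_{F,G}(t)=O(t^{-\eta})$ for some $G\in\G$ and $\eta>a_1$. The function $r$ is bounded and $KP$ is locally bounded away from zero. Hence \eqref{zeta} gives
\begin{equation}\label{rb}
|r(t)|\le C(1+t)^{-\eta}\big(KP(t)+KQ(t)\big),\qquad t\ge0 .
\end{equation}

There is $\omega\in\{1,\sqrt2\}$ with $\varphi(i\omega)\ne0$. Otherwise $Q$ would be concentrated on $2\pi\mathbb Z\cap\sqrt2\pi\mathbb Z=\{0\}$. Let $z=s+i\omega$ with $s\downarrow0$. Differentiating \eqref{lap} gives
\begin{equation}\label{der}
\psi'(z)\varphi(z)=-\psi(z)\varphi'(z)+(\alpha-z)\hat r'(z)-\hat r(z).
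\end{equation}
In $\psi'(z)=\int tp(t)e^{-zt}dt$, write the cosines as sums of exponentials. The functions $h_j(t)e^{-st}$ eventually decrease to zero. By the second mean value theorem, the terms with nonzero frequency are therefore bounded uniformly in $s$. Exactly one term has frequency zero, and Lemma \ref{lem1}(ii) yields
\[
\psi'(z)\sim\tfrac12\Gamma(1-a_1)\,h_1(1/s)/s\to\infty .
\]

We next bound the right side of \eqref{der}. The inequality $te^{-st}\le(1-e^{-st})/s$ and \eqref{fub} give
\[
|\varphi'(z)|\le\frac{\varphi(s)}s,\qquad\int_0^\infty te^{-st}KQ(t)dt\le\frac{\varphi(s)}{\alpha s}.
\]
The function $t^{1-\eta}KP(t)$ belongs to $RV_{-a-\eta}$, so it is $o(h_1(t))$. By \eqref{rb}, it follows that
\[
|\hat r'(z)|\le o\big(h_1(1/s)/s\big)+C\varphi(s)/s .
\]
The functions $\psi$ and $\hat r$ are bounded, and $\varphi(z)\to\varphi(i\omega)\neq0$. Thus \eqref{der} implies
\begin{equation}\label{heavy}
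h_1(1/s)\le C\varphi(s)\qquad\text{for small }s>0 .
\end{equation}
Since $\psi(s)\sim\Gamma(1-a)h_0(1/s)/a$ and $th_0(t)h_1(t)\to\infty$, we conclude that
\begin{equation}\label{big}
\psi(s)\varphi(s)/s\to\infty,\qquad s\downarrow0 .
\end{equation}

Let $a'=\sup\{\kappa\ge0:\int v^\kappa Q(dv)<\infty\}$. A finite moment of order $\kappa\le1$ implies $\varphi(s)=O(s^\kappa)$, so \eqref{heavy} gives $a'\le a_1$. Hence $\eta>\max(a,a')$, and we can choose $\kappa$ with
\[
a+a'<\kappa<\eta+\min(a,a').
\]
By \eqref{rb} and \eqref{fub}, $\int(1+t)^\kappa|r(t)|dt<\infty$. Then \eqref{lap} gives
\[
\psi(s)\varphi(s)\le\int_0^\infty\big(\alpha(1-e^{-st})+s\big)|r(t)|dt=O\big(s^{\min(\kappa,1)}\big).
\]
If $\kappa\ge1$, this contradicts \eqref{big}. If $\kappa<1$, it gives
\[
Q((t,\infty))\le C\varphi(1/t)=O\big(t^{-\kappa}/h_0(t)\big).
\]
This implies $a'\ge\kappa-a$, contrary to the choice of $\kappa$. \qed

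\medskip
\noindent{\bf Proof of Theorem \ref{th1}.} Note that $2\beta+\rho+3=1-2a+\rho$.

(i) If $\beta<-3/2$, apply Theorem \ref{th2}(a). Otherwise $\rho<-2\beta-3\le0$. By Lemma \ref{lem2}, either case (b) or the $o$-version of case (c) applies.

(ii) Here $a\le a-\rho\le1-a$, and in particular $\rho>-1$. For large $t$, take
\begin{align*}
h_0(t)&=t^{-a}(1+t^\rho\log^2t),& h_1(t)&=t^{\rho-a}\log t,&&\text{if }\rho<0,\\
h_0(t)&=t^{-a}\log t,& h_1(t)&=t^{-a}(\log t)^{-1/2},&&\text{if }\rho=0 .
\end{align*}
These functions satisfy the conditions of Theorem \ref{th3} with $a_1=a-\rho=-(\beta+\rho+1)$. For $t\ge t_1$, define $tp(t)$ to be the bracket in \eqref{osc}. If $t_1$ is large, then $p>0$ on $[t_1,\infty)$ and $\int_{t_1}^\infty p<1$. Spread the remaining mass uniformly over $[0,t_1)$. This defines $P$, and hence $F$.

The function $h_0(t)/t$ belongs to $2RV_{\beta,\rho}$, with $A(t)=\rho t^\rho\log^2t$ if $\rho<0$ and $A(t)=1/\log t$ if $\rho=0$. Both $p(t)$ and $\alpha KP(t)$ are of the form
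\[
\frac{h_0(t)}t\left(1+O\left(\frac1t+\frac{h_1(t)}{h_0(t)}\right)\right)=\frac{h_0(t)}t\big(1+o(A(t))\big).
\]
Thus $f_\alpha$ and $b$ belong to $2RV_{\beta,\rho}$, and Theorem \ref{th3} gives the assertion.

(iii) Choose $\theta\in(a,2a)$. Take $\tau=0$ if $\rho=0$, and $\tau\in(0,-\rho)$ otherwise. Then $\lambda=\theta+\tau<2a-\rho\le1$, and $(\theta,\tau)$ is admissible by Lemmas \ref{lem2} and \ref{lem3}. Since $\lambda$ can be taken arbitrarily close to $2a-\rho$, we can also choose $\kappa$ with
\[
\max(a,\,2a-\rho-\delta)<\kappa<\lambda .
\]
Let $w(L)=D_0L^{-1-\kappa}/T(L)$ for $L\ge L_0$, and $w(L)=0$ otherwise. As $\kappa>a$, the constant $D_0$ can be chosen so that $w$ is a probability density. The function $q$ in \eqref{mix} vanishes for $t<L_0$, and
\begin{equation}\label{qq}
\frac{q(t)}{D_0}=t^{-1-\kappa}+\int_{L_0}^t\frac{q_L(t)}{T(L)}L^{-1-\kappa}dL,\qquad t\ge L_0 .
\end{equation}

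We show that $q\ge0$ for large $L_0$. Fix $\varepsilon>0$ so small that
\[
c_0y\ge\varepsilon y^\lambda\quad\text{for }\tfrac14\le y\le1,\qquad\text{and}\qquad
c_0\int_{1/4}^{1/2}y^{-\kappa}dy\ge\frac{\varepsilon}{\lambda-\kappa}.
\]
By \eqref{qL}, the values $L>t-t_0$ contribute at least $-Ct^{-1-\kappa}p(t)/T(t)$ to \eqref{qq}. For large $L_0$ this is absorbed by the first term. By \eqref{low}, the remaining values of $L$, if there are any, contribute at least
\[
u(t)t^{-\kappa}\int_{L_0/t}^{1-t_0/t}(c_0y-\varepsilon y^\lambda)y^{-1-\kappa}dy .
\]
If $L_0/t\ge1/4$, the integrand is nonnegative. Otherwise the range of integration contains $[1/4,1/2]$, and the integral is nonnegative by the second condition on $\varepsilon$.

Lemma \ref{lem4} now provides $G\in\G$. On $(0,\infty)$, the measure $-\zeta$ has the density
\[
p(t)\int_t^\infty w(L)dL+T(t)w(t)=O(t^{-1-\kappa}).
\]
By \eqref{zeta}, $\E_{F,G}(t)=O(t^{-1-\kappa}/p(t))$. This bound is regularly varying with index $a-\kappa<\beta+\rho+1+\delta$, as required.

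It remains to show that $c$ is regularly varying. By \eqref{qL} and Lemma \ref{lem3}(i), for $0<y<1$,
\[
\frac{q_{yt}(t)}{u(t)T(yt)}\to(1-y)^{a-1}-ay^a\int_0^{1-y}(1-v)^{-1-a}v^{a-1}dv=y(1-y)^{a-1}.
\]
For $L_0/t\le y\le1/2$, the left side is $O(y^\lambda)$ by \eqref{up}. For $y>1/2$, it is $O(1+u(t-yt)/u(t))$ by \eqref{qL}, and this bound is uniformly integrable in $y$ by Lemma \ref{lem1}. Substituting $L=yt$ in \eqref{qq} and using $tu(t)\to\infty$, we obtain
\[
q(t)\sim D_0B(1-\kappa,a)\,t^{-\kappa}u(t).
\]
Hence $c\in RV_\gamma$ with $\gamma=a-1-\kappa<-1$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{prop1}.} Write $T_P$ and $T_Q$ for the tails of $P$ and $Q$.

(i) By \eqref{fub}, $T_P(t)\sim Dtb(t)$, so $\psi(s)/s\to\infty$ as $s\downarrow0$. Since $Q\ne\delta_0$, the ratio $\varphi(s)/s$ stays away from zero. Thus $\psi(s)\varphi(s)/s^2\to\infty$. On the other hand, $\psi\varphi=\hat\zeta$ is entire and vanishes at $0$. Therefore $\psi(s)\varphi(s)\sim Ds$, and Lemma \ref{lem1}(iii) gives $T_Q(t)\sim D/(t^2b(t))$.

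(ii) Put $Z(t)=\int_0^tT_P(t-v)T_Q(v)dv$. Comparing Laplace transforms shows that $Z(t)=-\int_0^t\zeta((v,\infty))dv$. Since $T_P$ is integrable and $T_Q(t)\to0$, we have $Z(t)\to0$. Suppose that $\E_{F,G}(t)=o(1/t)$. Then \eqref{zeta} and \eqref{fub} give
\[
Z(t)=\int_t^\infty\zeta((v,\infty))dv=\int_t^\infty\big(1+\alpha(v-t)\big)r(v)dv=o\big(T_P(t)+T_Q(t)\big).
\]
This contradicts the inequalities $Z(t)\ge T_P(t)\int_0^tT_Q$ and $Z(t)\ge T_Q(t)\int_0^tT_P$.

(iii) Let $x_n=2^{3^n}$ and $H=\sum_{n\ge1}e^{-\sqrt{x_n}}\delta_{x_n}$. The mass $d$ of $H$ is less than $1/2$. Let $F_1$ correspond to the probability measure $\widetilde P=(1-d)P+H$. Its tail has the stated form, because $KH(t)=O(e^{-\sqrt t})$.

Suppose that $Q\neq\delta_0$ and that $\zeta=(\widetilde P-\delta_0)*(Q-\delta_0)$ is supported by $[0,L]$. Then $Q=\delta_0-\zeta*\sum_{j\ge0}\widetilde P^{*j}$, and the atomic part of the last sum is $V=\sum_{j\ge0}H^{*j}$. Moreover, $\zeta(\{0\})=1-Q(\{0\})>0$, and $\zeta$ has total variation at most $4$. Hence
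\[
Q(\{x_n\})\le-\zeta(\{0\})e^{-\sqrt{x_n}}+4V([x_n-L,x_n)).
\]
A sum of atoms of $H$ that lies in $[x_n-L,x_n)$ has at least $(x_n-L)/x_{n-1}$ terms. So the last term is $O(2^{-x_n^{2/3}})$, and $Q(\{x_n\})<0$ for large $n$, which is impossible. \qed

\end{document}
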